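# Weighted Shutter Inequalities and a Constant Integrality Gap for the Metric Pickup and Delivery Traveling Salesman Problem with FIFO Loading

Claude

*Autonomous unpublished manuscript*

## Abstract

We generalize the shutter and lifted shutter inequalities of Cordeau, Dell'Amico and Iori for the pickup and delivery traveling salesman problem with first-in-first-out loading. A subfamily of the new inequalities already enforces the loading rule and can be separated exactly in polynomial time. We then measure the gain on instances with $n$ requests, one depot location, and costs satisfying the triangle inequality. The relaxation containing all the inequalities of Cordeau, Dell'Amico and Iori has worst-case integrality gap $\Theta(\sqrt n)$ for symmetric costs and $\Theta(n)$ for asymmetric costs. The polynomially separable subfamily reduces these gaps to at most 3 and at most 30, respectively.

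Keywords: Traveling salesman problem, pickup and delivery, FIFO loading, valid inequalities, integrality gap.

## 1 Introduction

In the *Traveling Salesman Problem with Pickup and Delivery* (TSPPD), one uncapacitated vehicle serves $n$ requests at minimum cost, collecting each item before delivering it. The *TSPPD with FIFO Loading* (TSPPDF) treats the vehicle as a queue, so that items leave it in their order of arrival.

The TSPPDF is due to Erdoğan et al. (2009), who gave a compact integer program and heuristics. Carrabs et al. (2007) solved it by additive branch-and-bound. Cordeau, Dell'Amico and Iori (2010), henceforth CDI, outperformed both exact methods by branch-and-cut. They enforce the FIFO rule by path inequalities and add several families of cuts, culminating in the shutter and lifted shutter inequalities (their Propositions 12–14). With all these cuts, the root gap on their test instances averages about 11%. We know of no later strengthening of their relaxation, and of no TSPPDF relaxation previously shown to have a bounded integrality gap.

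Inequalities for the problem without a loading rule were studied by Balas et al. (1995), Ruland and Rodin (1997) and Dumitrescu et al. (2010). They remain valid under FIFO loading, and our comparison with the CDI relaxation allows all of them.

This article makes three contributions.

1. We prove the validity of the *weighted shutter inequalities* (Proposition 1). They contain the shutter and both lifted shutter families as special cases (Proposition 2).
2. We separate a subfamily, the *distance inequalities*, by one linear program of size $O(n^3)$. This subfamily suffices to impose the FIFO rule (Propositions 3–5).
3. For costs satisfying the triangle inequality and one depot location, we prove the following bounds on the worst-case integrality gap (Propositions 6, 7 and 10).

| Relaxation | Symmetric costs | Asymmetric costs |
|---|---|---|
| All CDI inequalities, with or without all valid TSPPD inequalities | $\Theta(\sqrt n)$ | $\Theta(n)$ |
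| Subtour relaxation with the distance inequalities | at most 3 | at most 30 |

The symmetric lower bound holds for points on a line. On the instances giving both lower bounds, the new relaxation attains the optimal value.

Several ingredients come from earlier work. Adding the pickup and delivery distances to obtain a single TSP is a known device for the double TSP, in which all pickups precede all deliveries (Petersen and Madsen, 2009; Alfandari and Toulouse, 2021). Projecting flows by means of arc lengths goes back to the metric inequalities of Iri (1971) and Onaga and Kakusho (1971). Our argument about the first request of a set is the one behind the cluster inequalities of Jaakkola et al. (2010).

Section 2 fixes the notation. Section 3 presents the old and new inequalities, and Section 4 deals with separation. Section 5 compares the relaxations, and Section 6 concludes.

## 2 Problem Definition and Mathematical Formulation

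Let $P=\{1,\dots,n\}$, with $n\ge2$, and $D=\{n+1,\dots,2n\}$. Request $i\in P$ has pickup node $p_i=i$ and delivery node $d_i=n+i$, also written $p(i)$ and $d(i)$. We merge the origin and destination depots into one node 0, so the CDI variable $x_{u,2n+1}$ becomes $x_{u0}$. Put $P_0=P\cup\{0\}$ and $p_0=d_0=0$. Let $A$ be the arc set of the complete digraph on $V=P_0\cup D$, with costs $c\ge0$.

For a node set $S$, we write $x(S)$ for the sum of $x$ over the arcs inside $S$. The sums over the arcs from $u$ to $S$ and from $S$ to $v$ are $x(u,S)$ and $x(S,v)$. The sets of arcs leaving and entering $S$ are $\delta^+(S)$ and $\delta^-(S)$.

A *tour* is a Hamiltonian circuit that, read from 0, visits $p_i$ before $d_i$ for every $i\in P$. It is a *FIFO tour* if the requests are delivered in the order in which they are picked up. We identify tours with their incidence vectors and let OPT be the least cost of a FIFO tour. All tours lie in the subtour polytope $L_0$, defined by

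$$x(\delta^+(u))=x(\delta^-(u))=1\qquad \forall u\in V, \tag{1}$$

$$x(\delta^-(S))\ge1\qquad \forall\, \emptyset\ne S\subseteq V\setminus\{0\}, \tag{2}$$

$$x\ge0. \tag{3}$$

By (1), constraint (2) holds for every nonempty proper subset of $V$.

Let $Y$ be the polytope defined in the same way on the node set $P_0$. For arc weights $w$ on $P_0$, the Held–Karp bound is

$$H(w)=\min\{wy: y\in Y\}. \tag{4}$$

We use the following known result, which holds on any set of at least three nodes. If $w\ge0$ satisfies the triangle inequality, then some Hamiltonian circuit has length at most $\rho H(w)$, where

- $\rho=3/2$ if $w$ is symmetric (Wolsey, 1980; Shmoys and Williamson, 1990);
- $\rho=15$ in general (Vygen, 2026, improving on Svensson et al., 2020, and on the value 22 of Traub and Vygen, 2022).

An instance is *metric* if $c$ satisfies the triangle inequality on $V$. In particular, the vehicle starts and ends at the same location. The costs may be asymmetric, and several nodes may share a location. Sections 3 and 4 make no assumption on the costs.

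The *mirror image* of a tour is obtained by reversing it and exchanging $p_i$ with $d_i$ for all $i$. This operation permutes the arcs and preserves FIFO tours, so it maps valid inequalities to valid inequalities.

## 3 Valid Inequalities

### 3.1 Inequalities from the literature

We list the FIFO inequalities of CDI, since Section 5 must check all of them.

The *path inequalities* are

$$x(u,S)+x(S)+x(S,v)+x_{uv}\le|S|. \tag{5}$$

Here $S\subseteq P\cup D$, $u,v\notin S$, and one of the following holds:

- (a) $u=p_i$, $v=d_i$, and $S$ contains both nodes of some request $j$;
- (b) $u=p_i$, $v=d_j$, and $S$ contains exactly one of $p_j$ and $d_i$.

These are inequalities (8) and (24) in CDI, and they imply their (7).

In the next group, $i,j,k$ are distinct requests, $B\subseteq P\setminus\{j\}$, and $\sum'$ runs over $h\in P\setminus\{i,j\}$:

$$x_{ij}+x_{n+i,j}+x_{n+i,0}+\textstyle\sum' x_{n+i,n+h}\le1, \tag{6}$$

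$$x_{ij}+x_{j,n+j}+x_{i,n+j}+\textstyle\sum' x_{n+h,n+j}\le1, \tag{7}$$

$$\textstyle\sum_{h\in B}x_{hj}+x_{j,n+j}+\sum_{h\in P\setminus(B\cup\{j\})}x_{n+h,n+j}\le1, \tag{8}$$

$$x_{ij}+x_{j,n+j}+x_{n+j,n+i}\le1, \tag{9}$$

$$x_{ij}+x_{n+i,j}+x_{n+i,k}+x_{n+i,0}+x_{k,n+i}+\textstyle\sum'(x_{n+i,n+h}+x_{k,n+h})\le2, \tag{10}$$

$$x_{n+i,n+j}+x_{i,n+i}+x_{i,n+j}+x_{i,n+k}+x_{n+k,i}+\textstyle\sum'(x_{ih}+x_{n+k,h})\le2, \tag{11}$$

$$x_{ij}+x_{n+j,n+i}+x_{n+j,i}+x_{n+i,j}\le1. \tag{12}$$

Together with their mirror images, these cover (15)–(23) and (25)–(27) in CDI.

Finally, for $k\ge3$ distinct requests $i_1,\dots,i_k$, indexed modulo $k$, the *lifted shutter inequality* is

$$\sum_{h=1}^k\Big(x_{i_h,i_{h+1}}+x_{n+i_{h+1},i_h}+x_{n+i_{h+1},n+i_h}+\sum_{l=h+2}^{h+k-2}x_{i_h,i_l}\Big)\le k-1. \tag{13}$$

This is (29) in CDI, and their (30) is its mirror image. Dropping the inner sum gives their shutter inequality (28).

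Let $L_{\rm old}$ be the set of points *in the convex hull of all tours* that satisfy (5), (6)–(13) and the mirror images of (6)–(13). It is at least as tight as the CDI relaxation, because it also satisfies every valid TSPPD inequality.

### 3.2 New TSPPDF inequalities

#### 3.2.1 Weighted shutter inequalities

Inequality (13) looks at single arcs and one set of requests. We shall look at whole paths and at many sets simultaneously.

For distinct $i,j\in P_0$, a *pickup path* from $i$ to $j$ is a directed path from $p_i$ to $p_j$ with all interior nodes in $D$. A *delivery path* from $i$ to $j$ is a directed path from $d_i$ to $d_j$ with all interior nodes in $P$.

A *link* from $i$ to $j$ is a pair $(Q,R)$ consisting of a pickup path and a delivery path from $i$ to $j$, such that $Q$ ends with the arc $(d_i,p_j)$ if and only if $R$ begins with it. For a nonempty set $S\subseteq P$, we say that the link

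- *opens* $S$ if $j\in S$ and $p_j$ is the only node of $Q$ belonging to a request of $S$;
- *closes* $S$ if $i\in S$ and $d_i$ is the only node of $R$ belonging to a request of $S$.

For arc weights $\alpha$, we denote by $\alpha(Q)$ the total weight of the path $Q$.

**Proposition 1** *Let $\alpha,\beta\in\mathbb R_+^A$ and $\mu,\nu\in\mathbb R^{P_0}$, and let $\lambda_S,\kappa_S\ge0$ for all nonempty $S\subseteq P$. Suppose that, for all distinct $i,j\in P_0$, every link $(Q,R)$ from $i$ to $j$ satisfies*

$$\alpha(Q)+\beta(R)\ \ge\ \mu_i+\nu_j+\sum_{S\text{ opened}}\lambda_S+\sum_{S\text{ closed}}\kappa_S. \tag{14}$$

*Then every FIFO tour satisfies the weighted shutter inequality*

$$(\alpha+\beta)x\ \ge\ \sum_{i\in P_0}(\mu_i+\nu_i)+\sum_S(\lambda_S+\kappa_S). \tag{15}$$

**Proof.** Let $x$ be a FIFO tour serving the requests in the order $i_1,\dots,i_n$, and put $i_0=i_{n+1}=0$. Cutting the tour at the nodes of $P\cup\{0\}$ partitions its arcs into pickup paths $Q_0,\dots,Q_n$. Cutting it at the nodes of $D\cup\{0\}$ partitions its arcs into delivery paths $R_0,\dots,R_n$. Thus

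$$(\alpha+\beta)x=\sum_{h=0}^n\big(\alpha(Q_h)+\beta(R_h)\big).$$

By the FIFO rule, both $Q_h$ and $R_h$ go from $i=i_h$ to $j=i_{h+1}$. If the tour uses $(d_i,p_j)$, this arc is the last of $Q_h$ and the first of $R_h$. Otherwise it belongs to neither path. Hence $(Q_h,R_h)$ is a link.

Each element of $P_0$ starts exactly one of these links and ends exactly one. Now fix $S$. The first node of the tour belonging to a request of $S$ is a pickup $p_j$, and the link ending at $j$ opens $S$. The last such node is a delivery $d_i$, and the link starting at $i$ closes $S$. Summing (14) over the $n+1$ links therefore gives (15). $\square$

Mirroring turns a link from $i$ to $j$ into a link from $j$ to $i$. It exchanges the roles of the two paths, and it exchanges opening with closing. The family (15) is therefore closed under mirroring.

#### 3.2.2 The case of a single set

One set and weights in $\{0,1\}$ already give a larger family than (13), because the cyclic order can be replaced by an arbitrary map without fixed points.

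**Proposition 2** *Let $S\subseteq P$ with $|S|\ge2$, and let $f:S\to S$ satisfy $f(j)\ne j$ for all $j$. Modulo equations (1), the inequality*

$$\sum_{j\in S}\Big(x_{n+f(j),j}+x_{n+f(j),n+j}+\sum_{h\in S\setminus\{j,f(j)\}}x_{hj}\Big)\le|S|-1 \tag{16}$$

*is a weighted shutter inequality. The choice $f(i_h)=i_{h+1}$ gives (13).*

**Proof.** Let $F$ be the set of arcs in (16). Let $\alpha$ be the indicator of the arcs outside $F$ that enter a pickup node of $S$. Let $\beta$ be the indicator of the arcs outside $F$ that enter a delivery node of $S$. Set $\lambda_S=1$ and $\nu_j=1$ for $j\in S$, and set all other multipliers to zero. By (1), inequality (15) reads $2|S|-x(F)\ge|S|+1$, which is (16).

It remains to check (14) for a link $(Q,R)$ from $i$ to $j$. If $j\notin S$, the right-hand side is zero. Let $j\in S$. The right-hand side is then 2 if the link opens $S$, and 1 otherwise. The last arcs of $Q$ and $R$ each contribute 1 to the left-hand side unless they lie in $F$. So (14) holds if neither lies in $F$.

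These two arcs cannot both lie in $F$. Indeed, if the last arc of $R$ does, then $i=f(j)$ and $R$ is the single arc $(d_i,d_j)$. By the definition of a link, $Q$ does not end with $(d_i,p_j)$. If $Q$ ends with an arc leaving a pickup node, that arc is $(p_{f(j)},p_j)$, which is not in $F$.

Suppose exactly one of them lies in $F$. Then $Q$ contains a node other than $p_j$ belonging to a request of $S$, namely the tail of its last arc or the node $p_i=p_{f(j)}$. The link does not open $S$, and (14) holds again.

The last claim follows by grouping the arcs of (13) according to the request of their head. $\square$

#### 3.2.3 Distance inequalities

For $\alpha,\beta\in\mathbb R_+^A$ and distinct $i,j\in P_0$, define

$$w^{\alpha\beta}_{ij}=\min_Q\alpha(Q)+\min_R\beta(R), \tag{17}$$

where $Q$ and $R$ range over the pickup paths and the delivery paths from $i$ to $j$. If $\alpha$ and $\beta$ satisfy the triangle inequality, then $w^{\alpha\beta}_{ij}=\alpha_{p_ip_j}+\beta_{d_id_j}$.

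**Proposition 3** *For all $\alpha,\beta\in\mathbb R_+^A$, the distance inequality*

$$(\alpha+\beta)x\ \ge\ H(w^{\alpha\beta}) \tag{18}$$

*is a weighted shutter inequality.*

**Proof.** Duality in (4) provides $\mu,\nu$ and $\lambda\ge0$ with $\sum_i(\mu_i+\nu_i)+\sum_S\lambda_S=H(w^{\alpha\beta})$ and

$$\mu_i+\nu_j+\sum_{S:\ i\notin S,\ j\in S}\lambda_S\le w_{ij}^{\alpha\beta}\qquad\text{for all } i\ne j.$$

A link from $i$ to $j$ opens $S$ only if $i\notin S$ and $j\in S$. Hence (14) holds with $\kappa=0$. $\square$

The right-hand side of (18) can often be bounded by inspection. Every point of $Y$ sends at least one unit into each class of a nontrivial partition, which gives the following.

**Observation 1** *If $P_0$ is partitioned into $t\ge2$ classes, $w\ge0$, and $w_{ij}\ge\Delta$ whenever $i$ and $j$ lie in different classes, then $H(w)\ge t\Delta$.*

Let $L_{\rm new}$ be the set of points of $L_0$ satisfying all distance inequalities. This set does not depend on the costs.

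## 4 Separation

Let $K$ be the polyhedron of all $(y,f,g)$ such that $y\in Y$ and, for each $i\in P_0$:

- $f^i\in\mathbb R_+^A$ is a flow sending $y_{ij}$ units from $p_i$ to $p_j$ for every $j\ne i$, using only arcs with tail in $D\cup\{p_i\}$;
- $g^i\in\mathbb R_+^A$ is a flow sending $y_{ij}$ units from $d_i$ to $d_j$ for every $j\ne i$, using only arcs with tail in $P\cup\{d_i\}$.

The cut constraints of $Y$ can be replaced by requiring, for each $k\in P$, a unit flow from 0 to $k$ under the capacities $y$ (Wong, 1980). Thus $K$ is described with $O(n^3)$ variables and constraints.

**Proposition 4** *A point $x$ satisfies all distance inequalities if and only if some $(y,f,g)\in K$ has*

$$\textstyle\sum_i f^i\le x\quad\text{and}\quad\sum_i g^i\le x. \tag{19}$$

*For rational $x$, a violated distance inequality can be found in polynomial time whenever one exists.*

**Proof.** Consider the linear program

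$$\theta^*=\min\Big\{\theta:\ (y,f,g)\in K,\ \ \textstyle\sum_i f^i\le x+\theta\mathbf 1,\ \ \sum_i g^i\le x+\theta\mathbf 1\Big\}.$$

It is feasible and bounded, and (19) is solvable exactly when $\theta^*\le0$.

Dualize the last two groups of constraints with multipliers $\alpha,\beta\ge0$. Since $\theta$ is free, the entries of $\alpha$ and $\beta$ must together sum to 1. For fixed $y$, the flow $f^i$ decomposes into pickup paths and cycles, and $g^i$ into delivery paths and cycles. So the least value of $\alpha\sum_if^i+\beta\sum_ig^i$ is attained on shortest paths and equals $w^{\alpha\beta}y$. Minimizing over $y\in Y$ and applying strong duality, we obtain

$$\theta^*=\max\big\{H(w^{\alpha\beta})-(\alpha+\beta)x:\ \alpha,\beta\ge0,\ (\alpha+\beta)\mathbf 1=1\big\}.$$

Inequality (18) is positively homogeneous in $(\alpha,\beta)$, so the equivalence follows. If $\theta^*>0$, optimal dual multipliers give a most violated inequality under this normalization. $\square$

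In particular, $L_{\rm new}$ is a polytope with an extended formulation of size $O(n^3)$. The distance inequalities can also take the place of the path inequalities in an integer formulation.

**Proposition 5** *A tour is a FIFO tour if and only if it satisfies all distance inequalities.*

**Proof.** Necessity follows from Propositions 1 and 3. Conversely, let $x$ be a tour and let $(y,f,g)\in K$ satisfy (19). For $i\in P_0$, choose $j$ with $y_{ij}>0$. The tour then contains both a pickup path and a delivery path from $i$ to $j$. So $i$ has the same successor in the cyclic pickup order and in the cyclic delivery order on $P_0$. This holds for every $i$, and the two orders coincide. $\square$

## 5 Integrality Gaps

Let $z_0$, $z_{\rm old}$ and $z_{\rm new}$ be the minima of $cx$ over $L_0$, $L_{\rm old}$ and $L_{\rm new}$. The bound given by all CDI inequalities lies between $z_0$ and $z_{\rm old}$. The worst-case gap of a bound $z$ is the supremum of ${\rm OPT}/z$ over metric instances with at most $n$ requests and ${\rm OPT}>0$.

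### 5.1 Upper bounds

In a metric instance, $w^{cc}_{ij}=c_{p_ip_j}+c_{d_id_j}$. These weights satisfy the triangle inequality, and they are symmetric if $c$ is.

Given a circuit $0,i_1,\dots,i_n,0$ on $P_0$, perform all pickups and then all deliveries in this order. The resulting FIFO tour costs at most the $w^{cc}$-length of the circuit, since going directly from $p(i_n)$ to $d(i_1)$ costs no more than going through the depot. This proves the following.

**Observation 2** *In a metric instance, OPT is at most the $w^{cc}$-length of any Hamiltonian circuit on $P_0$.*

**Proposition 6** *Every metric instance satisfies ${\rm OPT}\le30\,z_{\rm new}$. If the costs are symmetric, then ${\rm OPT}\le3\,z_{\rm new}$.*

**Proof.** Let $x\in L_{\rm new}$, and let $\rho$ be as in Section 2. Observation 2 and inequality (18) with $\alpha=\beta=c$ give

$${\rm OPT}\le\rho\,H(w^{cc})\le2\rho\,cx.\qquad\square$$

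Adding further valid inequalities, such as those of CDI, preserves this guarantee.

**Proposition 7** *Every metric instance satisfies ${\rm OPT}\le(2n+1)z_0$. If the costs are symmetric, then ${\rm OPT}=O(\sqrt n)\,z_0$.*

**Proof.** Any $x\in L_0$ supports a unit flow from any node $u$ to any other node $v$. Hence $c_{uv}\le z_0$ by the triangle inequality. A tour has $2n+1$ arcs, which gives the first claim.

For symmetric costs, take a Hamiltonian circuit on $V$ of length $\Lambda\le\frac32z_0$. Let $\tau(u)\in[0,\Lambda]$ be the distance travelled along it from 0 to $u$. Then $c_{uv}\le|\tau(u)-\tau(v)|$. So $w^{cc}$ is bounded by the $\ell_1$ distance between the $n+1$ points $(\tau(p_i),\tau(d_i))$ of the square $[0,\Lambda]^2$.

As in Few (1955), cut the square into $q=\lceil\sqrt n\,\rceil$ equal strips and sweep them in alternating directions. This gives a circuit through the points of length $O(q\Lambda+n\Lambda/q)=O(\sqrt n\,\Lambda)$. Observation 2 completes the proof. $\square$

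### 5.2 Staged tours

To match Proposition 7 for $L_{\rm old}$, we construct tours in which a third of the requests ignore the FIFO rule. The other requests are placed so that the inequalities of Section 3.1 do not detect this.

Let $M\ge2$ be even, and split $n=3M$ requests into groups $G_1,G_2,G_3$ of size $M$. Let $a$ be an ordering of $G_1$, let $b$ and $b'$ be orderings of $G_2$, and let $e$ be an ordering of $G_3$. The *staged tour* $T(a,b,b',e)$ leaves the depot, performs the following four phases, and returns:

1. $p(a_1),\dots,p(a_M)$;
2. $d(a_1),p(b_1),d(a_2),p(b_2),\dots,d(a_M),p(b_M)$;
3. $d(b'_1),p(e_1),d(b'_2),p(e_2),\dots,d(b'_M),p(e_M)$;
4. $d(e_1),\dots,d(e_M)$.

Two requests can violate the FIFO rule only if both lie in $G_2$. If $b=b'$, the tour is a FIFO tour. The mirror image of a staged tour is staged, with $G_1$ and $G_3$ exchanged.

**Proposition 8** *Every staged tour satisfies (6)–(13) and their mirror images.*

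**Proof.** By the last remark it suffices to check (6)–(13). For $i,j\in P$, the four phases show the following.

- (i) If $(p_i,p_j)$ is used, then $i,j\in G_1$, and $d_i,p_r,d_j$ are consecutive for some $r\in G_2$.
- (ii) If $(d_i,d_j)$ is used, then $i,j\in G_3$, and $p_i,d_r,p_j$ are consecutive for some $r\in G_2$.
- (iii) If $(d_i,p_j)$ is used, then $(i,j)$ lies in $G_1\times G_2$ or in $G_2\times G_3$.
- (iv) If $(p_j,d_j)$ is used, then $j\in G_2$.

*Inequalities (6) and (7).* The terms after the first share a tail in (6) and a head in (7), so they sum to at most 1. By (i), they vanish when $x_{ij}=1$.

*Inequalities (8), (9) and (12).* In (8) and (9), each of the three parts is at most 1. They can be positive only if $j$ lies in $G_1$, $G_2$ and $G_3$, respectively. The four terms of (12) exclude one another by (i)–(iii).

*Inequalities (10) and (11).* In (10), every arc after the first leaves $d_i$ or $p_k$. A value of 3 requires $x_{ij}=1$ and a counted arc out of each of these two nodes. By (i), the arc leaving $d_i$ is counted only if $r=k$. In that case the arc leaving $p_k$ is $(p_k,d_j)$, which is not counted. The same argument applies to (11), using (ii) and the nodes $p_i$ and $d_k$.

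*Inequality (13).* We check the more general (16). Each bracket is at most 1. Otherwise the tour uses $(d_{f(j)},d_j)$ together with a counted arc entering $p_j$. The latter arc cannot also leave $d_{f(j)}$, and it cannot leave a pickup node because $j\in G_3$.

Now order the requests by concatenating $a,b,e$. By (i)–(iii) and the form of phases 1 and 4, every used arc in (16) goes from an earlier request to a later one. So the bracket of the earliest request of $S$ is zero, and (16) follows. $\square$

A staged tour may violate the path inequalities, but averaging it with one other tour repairs this. The *twin* of $T(a,b,b',e)$ is obtained by exchanging $b_{2t-1}$ with $b_{2t}$, and $b'_{2t-1}$ with $b'_{2t}$, for all $t\le M/2$.

**Proposition 9** *If $T$ is a staged tour and $T'$ is its twin, then $\frac12(T+T')\in L_{\rm old}$.*

**Proof.** By Proposition 8, only (5) remains to be checked. Fix $u,S,v$ as in (5), noting that $S\ne\emptyset$, and call the left-hand side $\varphi$.

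Every tour has $x(S)\le|S|-1$. If $x_{uv}=1$, then $x(u,S)=x(S,v)=0$. Hence $\varphi\le|S|+1$ on tours, with equality only if $u$ precedes $v$ and $S$ is exactly the set of nodes between them. Since $T$ is also the twin of $T'$, it suffices to prove that

$$\varphi(T)=|S|+1\quad\text{implies}\quad\varphi(T')\le|S|-1.$$

Assume $\varphi(T)=|S|+1$. In both cases (a) and (b) of (5), the requests $i$ and $j$ violate the FIFO rule in $T$. So $u$ is a pickup node of $G_2$ and $v$ is a delivery node of $G_2$.

Let $s$ and $t$ be the positions of $u$ and $v$ in $T$, and let $z$ be the last position of phase 2. Then $s\le z<t$ and $t-s=|S|+1\ge2$. The set $W=S\cup\{u,v\}$ fills the positions $s,\dots,t$.

Passing to $T'$ exchanges disjoint pairs of nodes that are two positions apart. The nodes at positions $s-1$ and $t+1$ belong to $G_1$ and $G_3$, and they do not move. Thus a node of $W$ can leave the interval $[s,t]$ only if $u$ moves to $s-2$ or $v$ moves to $t+2$. Such a node has no neighbor in $W$ afterwards.

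An arc counted by $\varphi$ has both ends in $W$, does not enter $u$, and does not leave $v$. Call the arc of $T'$ from position $r$ to position $r+1$ *arc $r$*. We have shown that only the $|S|+1$ arcs $s,\dots,t-1$ can be counted. Two of them are excluded as follows.

- If $u$ moves to $s-2$, then arc $s$ has its tail outside $W$. Otherwise $u$ moves to $s+2\le z$, and arc $s+1$ enters $u$.
- If $v$ moves to $t+2$, then arc $t-1$ has its head outside $W$. Otherwise $v$ moves to $t-2\ge z+1$, and arc $t-2$ leaves $v$.

The first excluded arc has index at most $z$, with equality only if $s=z$. The second has index at least $z$, with equality only if $t=z+1$. Since $t-s\ge2$, they are different arcs, and $\varphi(T')\le|S|-1$. $\square$

### 5.3 Lower bounds

**Proposition 10**

1. *For every even $m\ge2$, there is an instance with $n=3m^2$ requests on the real line such that $z_{\rm old}\le4(m-1)$ and $z_{\rm new}={\rm OPT}=m^2$. Hence ${\rm OPT}/z_{\rm old}>\sqrt{n/48}$.*
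2. *For every $m\ge1$, there is a metric instance with $n=6m$ requests such that $z_{\rm old}\le2(m+1)$ and $z_{\rm new}={\rm OPT}=(m+1)^2$. Hence ${\rm OPT}/z_{\rm old}>n/12$.*

**Proof.** Both families come from one construction. Let $X$ be a finite set containing 0, with a possibly asymmetric distance $\ell$ satisfying the triangle inequality. Each node $u$ receives a location $(\xi_u,\eta_u)\in X^2$, and the depot is at $(0,0)$. Put

$$\alpha_{uv}=\ell(\xi_u,\xi_v),\qquad\beta_{uv}=\ell(\eta_u,\eta_v),\qquad c=\alpha+\beta.$$

The *type* of $i\in P_0$ is $(\xi_{p_i},\eta_{d_i})$. If $i$ and $j$ have types $(g,h)$ and $(g',h')$, then $w^{\alpha\beta}_{ij}=\ell(g,g')+\ell(h,h')$. Inequality (18) gives

$${\rm OPT}\ge z_{\rm new}\ge H(w^{\alpha\beta}). \tag{20}$$

A request of $G_2$ with type $(g,h)$ goes from $(g,0)$ to $(0,h)$. It has two *companions*: a request in $G_1$ from $(0,0)$ to $(g,0)$, and a request in $G_3$ from $(0,h)$ to $(0,0)$. The companions and the depot all have type $(0,0)$.

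Given $b$ and $b'$, let $a_t$ be the companion of $b_t$ in $G_1$, and let $e_t$ be the companion of $b'_t$ in $G_3$. The cost of $T(a,b,b',e)$ is then the total length of two closed walks from 0 in $X$. One visits the first coordinates of the types in the order $b$. The other visits the second coordinates in the order $b'$.

*Part 1.* Let $X=\{0,\dots,m-1\}$ and $\ell(g,g')=|g-g'|$. Let $G_2$ contain one request of each type in $X^2$. Mapping $(g,0)$ to $-g$ and $(0,h)$ to $h$ places the instance isometrically on a line.

There are $m^2$ types, at mutual distance at least 1. Observation 1 gives $H(w^{\alpha\beta})\ge m^2$. Since $m$ is even, the $m\times m$ grid has a Hamiltonian cycle. Taking $b=b'$ along this cycle, starting at $(0,0)$, gives a FIFO tour of cost $m^2$. By (20), $z_{\rm new}={\rm OPT}=m^2$.

Now sort $b$ by increasing first coordinate and $b'$ by increasing second coordinate. The staged tour costs $4(m-1)$. Each coordinate value occurs an even number of times, so the twin only exchanges nodes that share a location and has the same cost. Proposition 9 gives $z_{\rm old}\le4(m-1)$.

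*Part 2.* Let $X=\{0,\dots,m\}$ and $\ell(g,g')=(g'-g)\bmod(m+1)$, the distance on a directed cycle. Let $G_2$ contain two requests of type $(g,m+1-g)$ for each $g=1,\dots,m$.

Including $(0,0)$ there are $m+1$ types, and $w^{\alpha\beta}$ equals $m+1$ between any two different types. Observation 1 gives $H(w^{\alpha\beta})\ge(m+1)^2$. Taking $b=b'$ with equal types adjacent gives a FIFO tour of this cost. By (20), $z_{\rm new}={\rm OPT}=(m+1)^2$.

If instead $b$ and $b'$ are sorted as in Part 1, each closed walk goes once around the cycle. The staged tour and its twin both cost $2(m+1)$, and Proposition 9 applies again. $\square$

Propositions 7 and 10 together give the worst-case gaps $\Theta(\sqrt n)$ and $\Theta(n)$ stated in the introduction.

### 5.4 Order variables and branching

On the line instances, neither precedence variables nor the CDI branching rule can substitute for the new inequalities.

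The *order vector* of a tour has an entry for each ordered pair $(u,v)$ of distinct nodes of $P\cup D$. The entry is 1 if $u$ precedes $v$, and 0 otherwise.

**Proposition 11** *In the instances of Proposition 10, Part 1, there is a distribution on tours of cost $4(m-1)$ with two properties. Its mean arc vector lies in $L_{\rm old}$, and its mean order vector is a convex combination of order vectors of FIFO tours.*

**Proof.** For a staged tour $U=T(a,b,b',e)$, let $\overline U$ be obtained by reversing all four orderings. Consider the mean order vector of $U$ and $\overline U$. For nodes in different phases, the entries are determined by the phases. Within a phase all entries are $1/2$, except that $d(a_t)$ always precedes $p(b_t)$ and $d(b'_t)$ always precedes $p(e_t)$.

This mean is unchanged if the same permutation of positions is applied to $b'$ and $e$. Choose the permutation that turns $b'$ into $b$. Both tours then become FIFO tours, so the mean is that of two FIFO tours.

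Now let $T$ be the tour of cost $4(m-1)$ constructed above, and let $T'$ be its twin. Take the uniform distribution on $T,T',\overline T,\overline{T'}$. All four have the same cost because $\ell$ is symmetric. Since $M$ is even, $\overline{T'}$ is the twin of $\overline T$, and Proposition 9 completes the proof. $\square$

The gap $\Omega(\sqrt n)$ therefore persists if one adds an exact extended formulation of the TSPPD, together with all valid linear constraints on the order variables alone.

Finally, consider a branch-and-cut algorithm with the CDI branching scheme. It maintains a path fixed from the depot and branches on an arc leaving the last node of this path. It may eliminate arcs that no FIFO tour extending the path uses. It discards a subproblem only by infeasibility or by its linear programming bound.

**Proposition 12** *Suppose that all cuts used by such an algorithm are valid for $L_{\rm old}$. On the instances of Proposition 10, Part 1, with $m\ge4$, it creates at least $(m!)^m=2^{\Omega(n\log n)}$ subproblems, even if it starts with an optimal tour.*

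**Proof.** Sort $b$ lexicographically by type, and take $b'$ and $e$ as in the tour of cost $4(m-1)$. There are $(m!)^m$ orderings $a$ of $G_1$ in which $d(a_t)$ shares its location with $p(b_t)$ for all $t$. Fix one of them, and let $x$ be the midpoint of $T(a,b,b',e)$ and its twin. Then $x\in L_{\rm old}$ and $cx=4(m-1)\le{\rm OPT}-4$.

The last two requests of $b$ differ from the first two of $b'$. So in both tours the last request picked up in phase 2 differs from the first delivered in phase 3. Each arc of such a staged tour lies in a FIFO staged tour with the same $a$. For an arc before the junction of phases 2 and 3, replace $b'$ by $b$. For an arc after it, replace $b$ by $b'$. For the junction arc, replace both by an ordering that starts with $b'_1$ and ends with $b_M$.

Suppose the fixed path is a proper prefix of $0,p(a_1),\dots,p(a_M)$ and $x$ is feasible for the subproblem. The subproblem cannot be discarded. The point $x$ is integral on the arcs leaving the last node of the path, so it agrees with one of the two branches. In that branch no arc in the support of $x$ is eliminated. Following these branches leads to a subproblem whose fixed path is $0,p(a_1),\dots,p(a_M)$. Different orderings $a$ give different subproblems. $\square$

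With the distance inequalities, the root bound on the same instances already equals OPT.

## 6 Conclusions

The shutter inequalities belong to a larger family, obtained by pairing the path between two consecutive pickups with the path between the corresponding deliveries. A polynomially separable part of this family enforces the FIFO rule. On metric instances it lowers the worst-case integrality gap from $\Theta(\sqrt n)$ to at most 3 for symmetric costs, and from $\Theta(n)$ to at most 30 for asymmetric costs.

These are worst-case results, and we have not tested the inequalities on benchmark instances. Our separation algorithm covers the distance inequalities, not the whole weighted family or the lifted shutter inequalities themselves. The exact worst-case gap of the new relaxation remains open.

## References

- L. Alfandari and S. Toulouse. Approximation of the double traveling salesman problem with multiple stacks. *Theoretical Computer Science*, 877:74–89, 2021.
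- E. Balas, M. Fischetti, and W.R. Pulleyblank. The precedence-constrained asymmetric traveling salesman polytope. *Mathematical Programming*, 68:241–265, 1995.
- F. Carrabs, R. Cerulli, and J.-F. Cordeau. An additive branch-and-bound algorithm for the pickup and delivery traveling salesman problem with LIFO or FIFO loading. *INFOR*, 45:223–238, 2007.
- J.-F. Cordeau, M. Dell'Amico, and M. Iori. Branch-and-cut for the pickup and delivery traveling salesman problem with FIFO loading. *Computers & Operations Research*, 37:970–980, 2010.
- I. Dumitrescu, S. Ropke, J.-F. Cordeau, and G. Laporte. The traveling salesman problem with pickup and delivery: Polyhedral results and a branch-and-cut algorithm. *Mathematical Programming*, 121:269–305, 2010.
- G. Erdoğan, J.-F. Cordeau, and G. Laporte. The pickup and delivery traveling salesman problem with first-in-first-out loading. *Computers & Operations Research*, 36:1800–1808, 2009.
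- L. Few. The shortest path and the shortest road through $n$ points. *Mathematika*, 2:141–144, 1955.
- M. Iri. On an extension of the maximum-flow minimum-cut theorem to multicommodity flows. *Journal of the Operations Research Society of Japan*, 13:129–135, 1971.
- T. Jaakkola, D. Sontag, A. Globerson, and M. Meila. Learning Bayesian network structure using LP relaxations. In *Proceedings of AISTATS*, pages 358–365, 2010.
- K. Onaga and O. Kakusho. On feasibility conditions of multicommodity flows in networks. *IEEE Transactions on Circuit Theory*, 18:425–429, 1971.
- H.L. Petersen and O.B.G. Madsen. The double travelling salesman problem with multiple stacks: Formulation and heuristic solution approaches. *European Journal of Operational Research*, 198:139–147, 2009.
- K.S. Ruland and E.Y. Rodin. The pickup and delivery problem: Faces and branch-and-cut algorithm. *Computers & Mathematics with Applications*, 33(12):1–13, 1997.
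- D.B. Shmoys and D.P. Williamson. Analyzing the Held–Karp TSP bound: A monotonicity property with application. *Information Processing Letters*, 35:281–285, 1990.
- O. Svensson, J. Tarnawski, and L.A. Végh. A constant-factor approximation algorithm for the asymmetric traveling salesman problem. *Journal of the ACM*, 67(6), Article 37, 2020.
- V. Traub and J. Vygen. An improved approximation algorithm for the asymmetric traveling salesman problem. *SIAM Journal on Computing*, 51:139–173, 2022.
- J. Vygen. Better approximation guarantee for asymmetric TSP. arXiv:2603.14334, 2026.
- L.A. Wolsey. Heuristic analysis, linear programming and branch and bound. *Mathematical Programming Study*, 13:121–134, 1980.
- R.T. Wong. Integer programming formulations of the traveling salesman problem. In *Proceedings of the IEEE International Conference on Circuits and Computers*, pages 149–152, 1980.
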